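# A Short Proof of Full Reachability for the Generalized Multi-Speed Dubins Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the full reachability theorem of Wilson, Gupta and Wettergren for the Generalized Multi-Speed Dubins Motion Model (GMDM). Prescribe a positive speed on each of three path segments and a positive turning-rate magnitude on the first and last. The theorem states that any two poses in the obstacle-free plane are then joined by a left-straight-left (LSL) or a right-straight-right (RSR) path. The original proof solves the forward and inverse kinematics, finds the unreachable region of each path type, and shows that the two regions are disjoint.

The new proof needs none of these computations. By symmetry, the first turn may be taken to be at least as wide as the last. The vehicle then turns away from the goal, and a comparison of the heights of two points shows that the path can be completed. The same construction recovers the exact reachable sets of all six GMDM path types. It also determines when LSL and RSR remain sufficient if they use different pairs of radii.

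## I. Introduction

This paper revisits the reachability guarantee of GMDM [1], a model in which each segment of a Dubins path has its own speed. The two turns of an LSL path can then have different radii, in which case some goal poses cannot be reached by LSL. The same is true of RSR. The main theorem of [1] says that, when both types use the same speeds and turning-rate magnitudes, every goal is reached by at least one of them. Here it is proved by naming a successful type in advance and constructing its path.

### A. Literature Review

Dubins [2] proved that a shortest planar path of bounded curvature can be found among the types LSL, RSR, LSR, RSL, LRL and RLR. With a single turning radius, LSL and RSR both always exist. Their construction from turning circles and common tangents is classical, as are the reflection and reversal symmetries used below; see Kim and Cheong [3, Sec. 2]. It is also classical that two circles have a common outer tangent unless one lies strictly inside the other. Paths with unequal radii appear in the book of Tsourdos, White and Shanmugavel [4] and in the variable-speed planner of Kučerová, Váňa and Faigl [5].

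Mittal et al. [6, Sec. 4] studied constant-speed LSL and RSR paths in a current. They described the reachable goal positions as the region swept by a rotating ray. The proof below uses this device too, with a ray of turning centers.

The closest work is that of Wilson, Gupta and Wettergren [1]. They determined the reachable set of each GMDM path type [1, Thms. 1 and 2] and deduced full reachability [1, Thm. 3]. These three statements are theirs. Their proof of full reachability is the only earlier one known to the present author.

### B. Motivation

A planner needs the closed-form segment durations derived in [1], but an existence proof does not. The route through those formulas also treats both path types together, so it yields no simple rule for choosing between them. A direct construction is shorter and supplies such a rule.

### C. Contributions

All results concern the obstacle-free plane.

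- Main result
  - A proof of [1, Thm. 3] at full strength, starting from the equations of motion and using no cited result.
- Consequences of the construction
  - A half-plane test that selects a feasible type among LSL and RSR.
  - One short derivation of the reachable sets in [1, Thms. 1 and 2].
  - A necessary and sufficient condition for full reachability by LSL and RSR when each has its own pair of radii.

### D. Organization

Section II sets up the problem, and Section III records the elementary facts about the model. Section IV states the reachability results, Section V compares the two proofs, and Section VI concludes. The main proof is in Appendix B and relies only on Section III and Appendix A. Appendix C treats the individual path types.

## II. Problem Description

A pose $\mathbf p=(x,y,\theta)\in \mathrm{SE}(2)$ consists of a position and a heading modulo $2\pi$. It evolves according to

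$$
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \tag{1}
$$

with speed $v>0$ and turning rate $\omega$.

A GMDM path has three segments. On segment $i$, a constant input $(v_i,\omega_i)$ acts for a time $\tau_i\ge 0$. The segment is a left turn L if $\omega_i>0$, a right turn R if $\omega_i<0$, and a straight segment S if $\omega_i=0$. The letter C stands for either turn. As in [1], every turn must satisfy $|\omega_i\tau_i|<2\pi$. A turn has signed radius $r_i=v_i/\omega_i$ and radius $\rho_i=|r_i|$. The path types are CSC (LSL, RSR, LSR, RSL) and CCC (LRL, RLR).

The inputs are prescribed, so any bounds imposed on them play no further role. The problem is to find durations that take a start pose $\mathbf p_0$ to a goal pose $\mathbf p_f=(x_f,y_f,\theta_f)$.

## III. GMDM

### A. Motion Primitives

**Definition III.1 (Turning center).** The *$r$-center* of a pose $\mathbf p=(x,y,\theta)$ is the point at signed distance $r$ to its left:

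$$
O_r(\mathbf p)=(x-r\sin\theta,\; y+r\cos\theta).
$$

These points are rigidly attached to the vehicle: rotating a pose rotates all of its centers with it.

**Proposition III.1 (Turns are rotations).** *Fix an input $(v,\omega)$ with $\omega\neq0$, and let $r=v/\omega$.*

*(a) A turn starting at $\mathbf p$ rotates the pose about $O_r(\mathbf p)$, and every rotation about this point is produced by some turn.*

*(b) If $O_r(\mathbf p)=O_r(\mathbf q)$, then some turn leads from $\mathbf p$ to $\mathbf q$.*

*Proof.* This standard fact is verified in Appendix A. ∎

### B. Model Symmetries

Equation (1) is invariant under rotations and translations of the plane. It has two further symmetries.

- *Reflection.* Replacing $(x,y,\theta)$ by $(x,-y,-\theta)$ exchanges L and R.
- *Reversal.* Tracing a path from its end to its beginning, with all headings increased by $\pi$, reverses the order of the segments and exchanges L and R.

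Under both, each segment keeps its speed, turning-rate magnitude and duration.

## IV. Reachability Analysis

**Definition IV.1 (Reachability).** A path type with prescribed inputs *reaches* $\mathbf p_f$ from $\mathbf p_0$ if some admissible durations take $\mathbf p_0$ to $\mathbf p_f$. A collection of types has *full reachability* if, for all $\mathbf p_0$ and $\mathbf p_f$, one of its members does so.

**Theorem 1 (Full Reachability [1, Thm. 3]).** *Fix any speeds $v_1,v_2,v_3>0$ and turning-rate magnitudes $|\omega_1|,|\omega_3|>0$. For all $\mathbf p_0,\mathbf p_f\in\mathrm{SE}(2)$, an LSL or an RSR path with these values leads from $\mathbf p_0$ to $\mathbf p_f$.*

*Proof.* Given in Appendix B. ∎

The proof identifies a type that works. Call the directed line through the position of a pose, along its heading, the *heading line* of that pose.

**Corollary IV.1 (Choice of type).**

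1. *Let $\rho_1\ge\rho_3$. If the goal position is on or to the right of the heading line of $\mathbf p_0$, then LSL reaches $\mathbf p_f$. If it is on or to the left, then RSR does.*
2. *Let $\rho_1\le\rho_3$. If the start position is on or to the right of the heading line of $\mathbf p_f$, then LSL reaches $\mathbf p_f$. If it is on or to the left, then RSR does.*

*Proof.* Appendix B constructs the LSL path of part 1, and reflection gives the RSR path. Part 2 follows by reversal, which exchanges both the two types and the two sides of a heading line. ∎

The construction also describes each type separately. The next result is not used in the proof of Theorem 1.

**Theorem 2 (CSC and CCC Reachability [1, Thms. 1 and 2]).** *Fix a path type and its inputs, and put $A=O_{r_1}(\mathbf p_0)$ and $B=O_{r_3}(\mathbf p_f)$. The type reaches $\mathbf p_f$ from $\mathbf p_0$ if and only if*

$$
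|AB|\ge |r_1-r_3| \qquad\text{for a CSC type,} \tag{2}
$$

$$
|\rho_1-\rho_3|\le |AB|\le \rho_1+2\rho_2+\rho_3 \qquad\text{for a CCC type.} \tag{3}
$$

*Proof.* Given in Appendix C. ∎

**Remark IV.1.** In the notation of [1], $B-A=(x_f-c,\,y_f-d)$. Squaring (2) and (3) gives the conditions stated there.

The half-planes in Corollary IV.1 depend only on which turn is wider. The two types therefore need not share their radii.

**Corollary IV.2 (Different left and right radii).** *Let LSL use radii $\rho_1^L,\rho_3^L>0$, and let RSR use radii $\rho_1^R,\rho_3^R>0$. Put $\Delta_L=\rho_1^L-\rho_3^L$ and $\Delta_R=\rho_1^R-\rho_3^R$. This pair of types has full reachability if and only if $\Delta_L\Delta_R\ge0$.*

*Proof.* If $\Delta_L\Delta_R\ge0$, then the same part of Corollary IV.1 applies to both types, and its two half-planes cover the plane.

If $\Delta_L\Delta_R<0$, take $\mathbf p_0=(0,0,0)$ and $\mathbf p_f=(0,y,0)$. By (2), LSL requires $|y-\Delta_L|\ge|\Delta_L|$ and RSR requires $|y+\Delta_R|\ge|\Delta_R|$. Both fail for small nonzero $y$ with the sign of $\Delta_L$. ∎

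## V. Discussion

The proof of Theorem 1 in [1] has four stages.

1. The three motion primitives are composed in coordinates.
2. The resulting trigonometric system is solved using $\arcsin$ and $\operatorname{atan2}$.
3. The domain of this solution gives an unreachable disc for each type and each final heading.
4. The distance between the centers of the LSL and RSR discs is computed and compared with the sum of their radii.

Both proofs pass through the inequality $|AB|\ge|\rho_1-\rho_3|$. Appendix B replaces the first three stages by the observation that the first turn rotates the rest of the path about $A$. The fourth stage disappears: once the vehicle turns away from the goal, the inequality can be read from one coordinate, whatever the final heading. Only one path type is ever examined.

Degenerate configurations need no separate treatment. This includes the case $A=B$ with $\rho_1=\rho_3$, where the argument of the $\arcsin$ in [1] is $0/0$.

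## VI. Conclusions and Future Work

Full reachability of GMDM follows from the fact that turns are rotations, together with one comparison of heights. The argument also gives a rule for selecting a feasible type. The rule makes no claim about travel time or obstacles. A natural next question is how much time it can lose against the best GMDM path.

## Appendix

### A. Proof of Proposition III.1

By (1), during the turn

$$
\frac{d}{dt}O_r(\mathbf p(t))=(v-r\omega)(\cos\theta,\sin\theta)=0 .
$$

The center is therefore fixed, and the position $O_r+r(\sin\theta,-\cos\theta)$ rotates about it together with the heading. The angle $\omega\tau$ ranges over $[0,2\pi)$ or $(-2\pi,0]$, so every rotation occurs. This proves (a). For (b), turn until the heading equals that of $\mathbf q$. Poses with the same heading and the same $r$-center coincide. ∎

### B. Proof of Theorem 1

By reversal, assume $\rho_1\ge\rho_3$. Choose coordinates in which $\mathbf p_0=(0,0,0)$. By reflection, assume $y_f\le0$. We construct an LSL path.

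Let $A=O_{\rho_1}(\mathbf p_0)=(0,\rho_1)$ and $B=O_{\rho_3}(\mathbf p_f)$. The point $A$ has height $\rho_1$, while $B$ has height at most $y_f+\rho_3\le\rho_3$. Hence

$$
|AB|\ge\rho_1-\rho_3 .
$$

A straight segment of length $\delta\ge0$ from $\mathbf p_0$ ends at a pose whose $\rho_3$-center is $Q=(\delta,\rho_3)$. As $\delta$ increases from $0$, the distance $|AQ|$ increases continuously from $\rho_1-\rho_3$ to infinity. Fix $\delta$ so that $|AQ|=|AB|$, and let $\tau_2=\delta/v_2$.

Now insert a left turn of radius $\rho_1$ before this segment. By Proposition III.1(a), this rotates the segment, and $Q$ with it, about $A$ through any angle we choose. Choose the angle that carries $Q$ to $B$. After these two segments, the vehicle has the same $\rho_3$-center as $\mathbf p_f$. By Proposition III.1(b), a left turn of radius $\rho_3$ takes it to $\mathbf p_f$. ∎

### C. Proof of Theorem 2

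Take $\mathbf p_0=(0,0,0)$, so that $A=(0,r_1)$. Run the middle segment alone from $\mathbf p_0$, and let $Q$ be the $r_3$-center of its final pose. By Proposition III.1, inserting the first turn rotates $Q$ about $A$ through an arbitrary angle, and the last turn can end at $\mathbf p_f$ exactly when the rotated point is $B$. Thus $\mathbf p_f$ is reached if and only if $|AQ|=|AB|$ for some duration of the middle segment.

For a CSC type, $Q$ ranges over the ray $\{(\delta,r_3):\delta\ge0\}$. Hence $|AQ|$ ranges over $[\,|r_1-r_3|,\infty)$, which gives (2).

For a CCC type, $r_2$ has the opposite sign to $r_1$ and $r_3$. So $Q$ ranges over the circle of radius $\rho_2+\rho_3$ about $(0,r_2)$, and $A$ is at distance $\rho_1+\rho_2$ from its center. Hence $|AQ|$ ranges over $[\,|\rho_1-\rho_3|,\ \rho_1+2\rho_2+\rho_3\,]$, which gives (3). ∎
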